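# The Price of Penalization in Distributionally Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent federated learning framework hedges against all mixtures of client-wise Wasserstein balls. Its out-of-sample guarantee concerns hard balls, whereas its algorithm, BiDRO-FL, solves a penalized problem. With one client, tuning the penalty removes the difference. We show that this fails with two clients, and we determine what is lost. Under hard balls, a client whose risk lies well below the worst client's risk adds nothing to the excess-risk bound. Under the best penalties, such a client with $N$ samples in dimension $m\ne2p$ adds a term of worst-case order $N^{-\min\{1/2,\,p/m\}}$, where $p$ is the Wasserstein order. No other transportation cost improves this beyond $N^{-1/2}$. We also find the exact worst-case loss in the robust objective. It is $(p-1)^{p-1}p^{-p}Lr$ for $L$-Lipschitz losses with largest radius $r$, a factor $2$ for nonnegative losses, and a factor $25/16$ for least squares.

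## I. Introduction

A model trained across many clients faces two unknowns: the distribution behind each small dataset, and the proportions in which the clients appear at deployment. Agnostic federated learning (AFL) protects against the second [3], and fixed mixtures of Wasserstein balls protect against the first [4]. Liu, Li, You, and Cherukuri [1] treat both through a problem called MW-DRO; a centralized relative appears in [5]. They prove an out-of-sample guarantee for MW-DRO. They then replace each ball by a penalty and prove that BiDRO-FL solves the penalized problem.

For one data source, this replacement is well understood. It was used for adversarial training in [6], and strong duality [7], [8] shows that tuning the penalty recovers the constrained optimum. With several sources, the replacement drops a different constant from each term of a maximum, so the argument breaks down.

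The closest multi-source result that we know is in the sequel [2]. It shows that, at each fixed decision, a penalized worst-case distribution is also worst-case over a ball of some induced radius. That radius depends on the decision, so the result does not compare the two optimizers. Separately, group-size adjustments were found to help Group DRO in [9]. Neither work says whether client-specific penalties can do the job of the missing constants.

We show that they cannot, even when they are chosen after seeing the data and the true distributions. The contributions are the following.

1. We separate the out-of-sample rates of MW-DRO and BiDRO-FL. The upper and lower bounds match for $m\neq2p$. For $m>2p$, they also match in the client's risk margin.
2. We give closed-form penalties with the smallest possible worst-case loss in the robust objective. They remain optimal when arbitrary transportation costs are allowed.
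3. We find the exact approximation factor for linear regression, the model simulated in [1].

These results contradict no theorem of [1]. They limit how far its statistical guarantees can be carried over to its algorithm.

## II. Problem Statement

Let $\Xi\subset\mathbb R^m$ and $\mathcal X\subset\mathbb R^d$ be convex and compact, and let $\ell:\mathcal X\times\Xi\to\mathbb R$ be continuous. Client $i\in[n]$ holds $N_i$ independent samples from $\mathbb P_i$, with empirical distribution $\widehat{\mathbb P}_i$. The datasets are independent. We call $\ell$ *$L$-Lipschitz* if every $\ell(x,\cdot)$ is $L$-Lipschitz in the Euclidean norm, and we write $a_+=\max\{a,0\}$.

### A. Hard local constraints

Fix $p\ge1$ and radii $\varepsilon_i>0$, and let $r=\max_i\varepsilon_i$. With $W_p$ the $p$-Wasserstein distance, define
$$
V_i(x)=\sup_{W_p(\mathbb Q,\widehat{\mathbb P}_i)\le\varepsilon_i}\mathbb E_{\mathbb Q}[\ell(x,\xi)],\qquad V(x)=\max_iV_i(x).
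$$
By [1, Lemma 4], MW-DRO is the problem $\min_{x\in\mathcal X}V(x)$. Denote an optimizer by $\widehat x^\star$ and the optimal value by $\widehat J^\star$.

### B. Penalized local objectives

A *cost* is any function $c:\Xi\times\Xi\to[0,\infty]$ with $c(\zeta,\zeta)=0$. Given costs $c_1,\dots,c_n$ and a function $f$ on $\Xi$, set
$$
f^{c}(\zeta)=\sup_{\xi\in\Xi}\{f(\xi)-c(\zeta,\xi)\},\qquad T_i[f]=\mathbb E_{\widehat{\mathbb P}_i}[f^{c_i}],\qquad T[f]=\max_iT_i[f].
$$
The penalized objective is $F(x)=T[\ell(x,\cdot)]$. This family includes AFL and adversarial training with bounded perturbations.

BiDRO-FL uses the *power costs* $c_i=\rho_i\|\zeta-\xi\|^p$ with penalties $\rho_i>0$. In this case we write $F_\rho$ for the objective and $x_\rho$ for any minimizer. By [1, Proposition 6], power costs satisfy
$$
T_i[f]=\sup_{\mathbb Q}\big\{\mathbb E_{\mathbb Q}[f]-\rho_iW_p^p(\mathbb Q,\widehat{\mathbb P}_i)\big\}.\tag{1}
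$$
Restricting $\mathbb Q$ to the local ball gives
$$
V(x)\le F_\rho(x)+\max_i\rho_i\varepsilon_i^p.\tag{2}
$$

### C. Problem formulation

Since the true mixture weights are unknown, we evaluate a model by its risk under the worst mixture:
$$
R_i(x)=\mathbb E_{\mathbb P_i}[\ell(x,\xi)],\qquad R(x)=\max_iR_i(x).
$$
Let $x^\circ$ minimize $R$, and put $R^\circ=R(x^\circ)$. The *margin* of client $i$ is $\Gamma_i=R^\circ-R_i(x^\circ)$. We ask two questions.

1. **Out-of-sample price:** Can tuned penalties match the excess risk $R(\widehat x^\star)-R^\circ$ of MW-DRO?
2. **Optimization price:** How small can tuning make $V(x_\rho)-\widehat J^\star$?

Both answers involve
$$
\kappa_p=\frac{(p-1)^{p-1}}{p^p},\qquad \Psi(\varepsilon,\Delta)=\frac{\kappa_p(L\varepsilon)^p}{(L\varepsilon+\Delta)^{p-1}},
$$
where $\kappa_1=1$ and $\kappa_2=1/4$. The constant arises from the elementary identity
$$
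\sup_{s>0}\frac{Ls-a}{s^p}=\frac{\kappa_pL^p}{a^{p-1}}\qquad(a>0).\tag{3}
$$

## III. Out-of-Sample Performance Limits

### A. Attainable guarantees

The first lemma chooses penalties just large enough for a comparator to meet a target level. This viewpoint resembles robust satisficing [10].

**Lemma 1 (Calibrated Penalties).** *Let $\ell$ be $L$-Lipschitz. Suppose that $V_i(\bar x)\le v-\Delta_i$ with $\Delta_i\ge0$ for all $i$. Then the penalties $\rho_i=\kappa_pL^p/(L\varepsilon_i+\Delta_i)^{p-1}$ give*
$$
V(x_\rho)\le v+\max_i\Psi(\varepsilon_i,\Delta_i).
$$

*Proof.* Fix $i$ and $\mathbb Q$, and let $s=W_p(\mathbb Q,\widehat{\mathbb P}_i)$. If $s\le\varepsilon_i$, then $\mathbb E_{\mathbb Q}[\ell(\bar x,\xi)]\le v$.

Otherwise, take an optimal coupling $(\zeta,\xi)$ of $\widehat{\mathbb P}_i$ and $\mathbb Q$, and put $\xi'=\zeta+(\varepsilon_i/s)(\xi-\zeta)\in\Xi$. The law of $\xi'$ lies in the local ball, and $\mathbb E\|\xi-\xi'\|\le s-\varepsilon_i$. By (3),
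$$
\mathbb E_{\mathbb Q}[\ell(\bar x,\xi)]\le v-\Delta_i+L(s-\varepsilon_i)\le v+\rho_is^p.
$$
Thus (1) gives $F_\rho(x_\rho)\le F_\rho(\bar x)\le v$, and (2) completes the proof. ∎

Consider the event $E=\bigcap_i\{W_p(\mathbb P_i,\widehat{\mathbb P}_i)\le\varepsilon_i\}$. With the radii of [1, Lemma 1], it has probability at least $\prod_i(1-\beta_i)$ for prescribed $\beta_i\in(0,1)$. For fixed $\beta_i$ and $m\ne2p$, those radii satisfy
$$
\varepsilon_i^p\asymp N_i^{-\min\{1/2,\,p/m\}}.\tag{4}
$$
Call client $i$ *easy* if $\Gamma_i>2L\varepsilon_i$, and *critical* otherwise. Let $r_{\rm c}$ be the largest radius of a critical client.

**Proposition 2 (Excess Risk).** *Let $\ell$ be $L$-Lipschitz. On $E$, the following hold.*

*(i) MW-DRO satisfies $R(\widehat x^\star)-R^\circ\le2Lr_{\rm c}$.*

*(ii) Suitable penalties give*
$$
R(x_\rho)-R^\circ\le2Lr_{\rm c}+\max_i\Psi\big(\varepsilon_i,(\Gamma_i-2L\varepsilon_i)_+\big).
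$$

*(iii) For suitable costs, every minimizer $x$ of $F$ satisfies*
$$
R(x)-R^\circ\le2Lr_{\rm c}+\max_{i\ \mathrm{easy}}Z_i,
$$
*with an empty maximum read as zero. Here $Z_i\ge0$ and $\mathbb E[Z_i]\le C_iN_i^{-1/2}$, where $C_i$ depends only on $\Xi$, $L$, and $\Gamma_i$.*

*Proof.* On $E$, the triangle inequality and $W_1\le W_p$ give $R_i\le V_i\le R_i+2L\varepsilon_i$. Hence
$$
V_i(x^\circ)\le R^\circ+2Lr_{\rm c}-(\Gamma_i-2L\varepsilon_i)_+ .
$$
Since $R(\widehat x^\star)\le V(\widehat x^\star)\le V(x^\circ)$, this proves (i). Lemma 1 proves (ii).

For (iii), give each critical client the cost $L\|\zeta-\xi\|$. Then $T_i[\ell(x,\cdot)]$ is its empirical risk, which is within $Lr_{\rm c}$ of $R_i(x)$. Give each easy client the cost $(L\|\zeta-\xi\|-\Gamma_i/2)_+$, so that
$$
T_i[\ell(x^\circ,\cdot)]\le R_i(x^\circ)+L\varepsilon_i+\Gamma_i/2\le R^\circ.
$$
It follows that $\min F\le R^\circ+Lr_{\rm c}$.

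For an easy client, partition $\Xi$ into $K_i$ cells of diameter at most $\Gamma_i/(2L)$. Couple $\widehat{\mathbb P}_i$ and $\mathbb P_i$ so that as much mass as possible stays in its cell. The expected cost is at most
$$
Z_i=L\operatorname{diam}(\Xi)\sum_C|\widehat{\mathbb P}_i(C)-\mathbb P_i(C)|.
$$
Therefore $R_i(x)\le F(x)+Z_i$. Cauchy–Schwarz gives $\mathbb E[Z_i]\le L\operatorname{diam}(\Xi)\sqrt{K_i/N_i}$. ∎

### B. Lower bounds for all penalties

Easy clients are absent from (i) but present in (ii) and (iii). To show that they must be present, we hide an increase in the loss from the penalized objective.

**Lemma 3 (Masking).** *Let $\ell(x,\cdot)=f_x-\eta\,t(x)$, where $\eta>0$, $t(x)\in[0,1]$, and $f_x\ge f$ for all $x$. Suppose that some $\bar x$ has $t(\bar x)=1$ and $T[f_{\bar x}]\le T[f]$. Then*
$$
F(x)-F(\bar x)\ge\eta(1-t(x))\qquad\text{for all }x,
$$
*so $\bar x$ minimizes $F$ and every minimizer has $t(x)=1$.*

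*Proof.* The map $T$ is monotone and commutes with adding constants. Thus $F(x)\ge T[f]-\eta t(x)$, while $F(\bar x)\le T[f]-\eta$. ∎

We mostly apply the lemma with $t(x)=x$ and
$$
\ell(x,\xi)=(1-x)f(\xi)+xf_+(\xi)-\eta x,\qquad x\in[0,1].\tag{5}
$$
Its hypothesis is then checked through an identity that holds for every cost:
$$
(f_+)^c=\max\{0,f^c\}.\tag{6}
$$

**Theorem 4 (Out-of-Sample Price).** *Let $n=2$, $\Xi=[-1,8]^m$, $L=p+1$, and $N_1,N_2\ge1$. Each statement below holds for an instance in which $\ell$ is $L$-Lipschitz and affine in $x$, the minimizer $x^\circ$ is unique, and $\Gamma_1=0$.*

*(a) The margin satisfies $\Gamma_2\ge1/5$. With probability at least $1/8$, simultaneously for all costs, every minimizer $x$ of $F$ satisfies*
$$
R(x)-R^\circ\ge\frac1{16\sqrt{N_2}}.
$$

*(b) Fix $s\ge N_2^{-1/m}$ with $1/s\in\mathbb N$. The margin satisfies $2s/5\le\Gamma_2\le s/2$. With probability at least $9/10$, simultaneously for all penalties,*
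$$
R(x_\rho)-R^\circ\ge\frac{16^{-p}}8\cdot\frac{N_2^{-p/m}}{s^{p-1}}.
$$

*Proof.* In both instances, $\mathbb P_1=(1-\tau)\delta_A+\tau\delta_B$ with $\tau=1/(10N_1)$ and points $A,B$ specified below. With probability at least $9/10$, client 1 observes only $A$. Let $\mathbf e$ be the first coordinate vector.

*Part (a).* Put $\sigma=1/(8\sqrt{N_2})$ and $v=1/2-\sigma$. Use the loss (5) with
$$
f(\xi)=1-|\xi_1|,\qquad \eta=\tfrac12\min\{\tau,\sigma\}.
$$
Let $A=-(\tfrac12+\sigma)\mathbf e$, $B=2\mathbf e$, and $\mathbb P_2=\frac12(\delta_0+\delta_B)$. Then
$$
R_1(x)=(1-\tau)v-\tau(1-x)-\eta x,\qquad R_2(x)=x/2-\eta x.
$$
The function $R_1$ is strictly increasing, $R_1(0)\ge1/5$, and $R_2(0)=0$. Hence $x^\circ=0$ and $\Gamma_2\ge1/5$. Moreover, $R(1)-R^\circ\ge1/2-\eta-v\ge\sigma/2$.

Let $w=\widehat{\mathbb P}_2(\{0\})$. The variable $S=N_2(2w-1)$ is a sum of independent signs, so $\mathbb E[S^4]\le3N_2^2$. Symmetry and the Paley–Zygmund inequality give
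$$
\Pr\{w\le v\}=\tfrac12\Pr\{S^2\ge N_2/16\}\ge\tfrac16(15/16)^2.
$$
By independence, with probability at least $1/8$, client 1 observes only $A$ and $w\le v$.

On this event, fix any costs. Since $f(A)=v>0$ and $f(0)=\max f=1$, identity (6) gives
$$
T_1[f_+]=T_1[f]\ge v,\qquad T_2[f_+]=\max\{w,T_2[f]\}.
$$
Thus $T[f_+]=T[f]$, and Lemma 3 forces $x=1$.

*Part (b), Step 1: Construction.* Let $D(\xi)=\operatorname{dist}(\xi_1,8s\mathbb Z)$, and define
$$
\varphi(\xi)=s\big(1-D(\xi)/s\big)_+^p,\qquad \psi(\xi)=(s-|\xi_1-s|)_+,\qquad f=\varphi-\psi.
$$
Set $\omega=s/\lceil s(2N_2)^{1/m}\rceil$, so that $N_2^{-1/m}/4\le\omega\le s$. Tile $\{\xi\in[0,8]^m:D(\xi)\ge3s\}$ with cubes of side $2\omega$. There are $K=4^{m-1}\omega^{-m}\ge2N_2$ cubes, with centers $g_1,\dots,g_K$. Define the bumps
$$
u_l(\xi)=s\left(\frac{(\omega-\|\xi-g_l\|)_+}{4s}\right)^p .
$$
Their common height is $H=s(\omega/(4s))^p\ge16^{-p}N_2^{-p/m}s^{1-p}$.

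Take $A=-s\mathbf e$, $B=s\mathbf e$, and $\mathbb P_2=\frac12\delta_B+\frac1{2K}\sum_l\delta_{g_l}$. With $\eta=\min\{\tau s/2,H/8\}$, let
$$
\mathcal X=\Big\{(t,z)\in[0,1]^{1+K}:\sum_lz_l=tK/2\Big\},\qquad
\ell((t,z),\cdot)=f+t\psi+\sum_lz_lu_l-\eta t.
$$
Each bump is $1$-Lipschitz and is nonzero only where $\varphi$, $\psi$, and the other bumps vanish. Hence $\ell$ is $(p+1)$-Lipschitz.

*Step 2: True risks.* We have
$$
R_1=-\tau s(1-t)-\eta t,\qquad R_2=-\tfrac s2(1-t)+\tfrac H4t-\eta t.
$$
Therefore $x^\circ=(0,0)$ is the unique minimizer, and $\Gamma_2=s(1/2-\tau)$. Every decision with $t=1$ has excess risk at least $H/8$.

*Step 3: Masking.* Suppose that client 1 observes only $A$. At least $K/2$ centers are unobserved, so some $\bar x=(1,z)\in\mathcal X$ has $z$ supported on unobserved centers. This use of unseen points is a standard device for defeating empirical minimization [12]. Write $\bar f=\varphi+\sum_lz_lu_l$.

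Every observed point $\zeta$ has $s\le D(\zeta)\le4s$, and
$$
\bar f(\xi)\le s\min\{1,\|\xi-\zeta\|^p/D(\zeta)^p\}\qquad(\xi\in\Xi).
$$
Where $\varphi>0$, this follows from $1-D(\xi)/s\le1-D(\xi)/D(\zeta)\le\|\xi-\zeta\|/D(\zeta)$. On a bump with $z_l>0$, it follows from $\|\xi-\zeta\|\ge\omega$.

Consequently, for the power cost $c$ with any penalty $\rho>0$,
$$
\bar f^c(\zeta)\le\max\{0,s-\rho D(\zeta)^p\},\qquad
f^c(\zeta)\ge\max\{f(\zeta),s-\rho D(\zeta)^p\}.
$$
The second bound comes from staying at $\zeta$ or moving to the nearest point with $D=0$, where $f=s$.

The function $f$ vanishes at every observed point except $B$. At those points, $\bar f^c\le f^c$ for all $\rho$. In particular, $T_1[\bar f]\le T_1[f]$.

If $\rho_2\le s^{1-p}$, the inequality also holds at $B$, so $T_2[\bar f]\le T_2[f]$. If $\rho_2>s^{1-p}$, then $T_2[\bar f]\le0\le T_1[f]$. In both cases $T[\bar f]\le T[f]$, and Lemma 3 forces $t=1$. ∎

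To see the separation, fix $N_2$ large enough that client 2 is easy, and let $N_1\to\infty$. The bound for MW-DRO tends to zero, while the lower bounds do not change. For a constant margin and $m\ne2p$, Proposition 2, Theorem 4, and (4) give the following worst-case orders.

| Formulation | Excess risk added by an easy client with $N$ samples |
|---|---|
| MW-DRO | none |
| BiDRO-FL with the best penalties | $\Theta(N^{-\min\{1/2,\,p/m\}})$ |
| Penalization with the best costs | $\Theta(N^{-1/2})$ |

For $m>2p$, the factor $\Gamma_i^{1-p}$ in Proposition 2(ii) is also sharp. At $m=2p$, a logarithmic gap remains in the second row.

## IV. Exact Price of the Reformulation

We now fix the data and measure the loss in the robust objective $V$.

### A. Lipschitz losses

**Theorem 5 (Additive Price).** *For every $L$-Lipschitz loss, the penalties $\rho_i=\kappa_pL\varepsilon_i^{1-p}$ give*
$$
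V(x_\rho)\le\widehat J^\star+\kappa_pLr.\tag{7}
$$
*Conversely, fix $n\ge2$, any radii, and $\gamma>0$. Fix numbers $\Delta_i\ge0$ and indices $j\ne k$ with $\Delta_j=0$. There is an $L$-Lipschitz instance of the form (5), with $m=1$, such that:*

*(i) $V_i(0)\le V(0)-\Delta_i$ for all $i$;*

*(ii) for all costs, the unique minimizer of $F$ is $x=1$;*

*(iii) $V(1)\ge V(0)+\Psi(\varepsilon_k,\Delta_k)-\gamma$.*

Taking all $\Delta_i=0$ and $\varepsilon_k=r$ shows that the constant in (7) is exact for every $n\ge2$ and all radii. Neither tuning to the instance nor changing the costs improves it.

*Proof.* Bound (7) is Lemma 1 with $\bar x=\widehat x^\star$, $v=\widehat J^\star$, and $\Delta_i=0$.

For the converse, put $a_i=L\varepsilon_i+\Delta_i$. By (3), there is $s>a_k/L$ such that $h=Ls-a_k$ satisfies
$$
h(\varepsilon_k/s)^p\ge\Psi(\varepsilon_k,\Delta_k)-\gamma/3.
$$
Use (5) with $\eta=\gamma/3$ and
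$$
f(\xi)=\begin{cases}(h+L\xi)_+,&\xi\le0,\\ h-L\xi,&\xi\ge0.\end{cases}
$$
Place all samples of client $j$ at $-M-h/L$, where $M$ is large. Place all samples of each client $i\ne j$ at $(h+a_i)/L$, so that client $k$ sits at $s$. Let $\Xi$ be the smallest interval containing the samples.

For $i\ne j$, the Lipschitz property gives $V_i(0)\le-a_i+L\varepsilon_i=-\Delta_i$. Mass from client $j$ must travel at least $M$ to reach positive values of $f$. Markov's inequality therefore gives $0\le V_j(0)\le h(\varepsilon_j/M)^p\le\gamma/3$ for large $M$. This proves (i) and $V(0)\le\gamma/3$.

Each empirical distribution is a point mass, so (6) gives $T[f_+]=\max\{0,T[f]\}$. Since $T_j[f]\ge0$, this equals $T[f]$. Lemma 3 proves (ii).

Finally, client $k$ may move a fraction $(\varepsilon_k/s)^p$ of its mass to the origin. Hence $V(1)\ge h(\varepsilon_k/s)^p-\eta$, which proves (iii). ∎

*Remark (Shared penalties).* The simulation in [1] favors client-specific penalties over a shared one. In the worst case over radii, the gain is exactly a factor $1/\kappa_p$, which is $4$ for $p=2$.

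Indeed, the shared penalty $\rho=L/(pr^{p-1})$ loses at most $Lr$, by (2) and Young's inequality $Ls\le(1-1/p)Lr+\rho s^p$. Conversely, place two clients at $-r$ and $r$ in $\Xi=[-2r,2r]$, with $\varepsilon_1<\varepsilon_2=r$. Take $f=L\max\{-\xi,\xi-r+\varepsilon_1\}$, and use (5) with $\bar f=L|\xi|$ in place of $f_+$. For a shared penalty, reflection gives $T_2[\bar f]=T_1[\bar f]=T_1[f]$, so $x_\rho=1$. Now $V(0)\le L(r+\varepsilon_1)$ and $V(1)\ge2Lr-\eta$. Let $\varepsilon_1,\eta\to0$.

### B. Nonnegative losses

**Theorem 6 (Multiplicative Price).** *If $\ell\ge0$ and $\widehat J^\star>0$, the penalties $\rho_i=\widehat J^\star/\varepsilon_i^p$ give $V(x_\rho)\le2\widehat J^\star$. For every $n\ge2$, $p\ge1$, and all radii, no smaller factor is possible, even with arbitrary costs tuned to the instance.*

*Proof.* Let $s=W_p(\mathbb Q,\widehat{\mathbb P}_i)$. If $s\le\varepsilon_i$, then $\mathbb E_{\mathbb Q}[\ell(\widehat x^\star,\xi)]\le\widehat J^\star$. Otherwise, the mixture $(1-\lambda)\widehat{\mathbb P}_i+\lambda\mathbb Q$ with $\lambda=(\varepsilon_i/s)^p$ lies in the local ball. Nonnegativity then gives
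$$
\mathbb E_{\mathbb Q}[\ell(\widehat x^\star,\xi)]\le\widehat J^\star/\lambda=\rho_is^p.
$$
Thus $F_\rho(\widehat x^\star)\le\widehat J^\star$, and (2) gives the upper bound.

For the converse, take $s>\varepsilon_1$ and $h=(s/\varepsilon_1)^p-1$. On $\Xi=[-M-h,s]$, let
$$
f(\xi)=\begin{cases}(h+\xi)_+,&\xi\le0,\\ (s-\xi)^p/\varepsilon_1^p-1,&\xi\ge0.\end{cases}
$$
Place client 1 at $s$ and the others at $-M-h$. Use (5) plus the constant $1+\eta$, which makes the loss nonnegative.

As in Theorem 5, every choice of costs selects $x=1$. Since $f(\xi)\le|\xi-s|^p/\varepsilon_1^p-1$ on $\Xi$, the same estimates give
$$
V(0)\le1+\eta+h(r/M)^p,\qquad V(1)\ge2-(\varepsilon_1/s)^p.
$$
Let $M\to\infty$, then $s\to\infty$ and $\eta\to0$. ∎

*Remark (Smoothness).* The kinks in these examples are inessential. A uniform change of size $\epsilon$ in $\ell$ changes $F$, $V$, and $R$ by at most $\epsilon$, for all costs. By Lemma 3, minimizers then have $t(x)\ge1-2\epsilon/\eta$. Mollifying in $\xi$ therefore gives smooth losses that satisfy [1, Assumption 2], with arbitrarily small changes in the bounds.

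### C. Linear regression

The gap persists for the loss simulated in [1]. In this subsection only, the support is unbounded: $\xi=(\theta,y)\in\Xi=\mathbb R^{d+1}$. We consider penalties for which $F_\rho$ is not identically $+\infty$.

**Theorem 7 (Price for Regression).** *Let $p>1$ and $\ell(x,\xi)=|y-\theta^\top x|^p$. For any number of clients, datasets, and radii,*
$$
\inf_\rho V(x_\rho)\le(1+\kappa_p)^p\,\widehat J^\star .
$$
*The factor is exact already for $n=2$ and $d=1$. For least squares, it equals $25/16$.*

The proof is deferred to the Appendix.

## V. Worked Example

Take $p=2$, $L=1$, and $\varepsilon_1=\varepsilon_2=1$ in the construction of Theorem 5, with $h=1$ and $\eta=0.01$. The two clients sit at $-101$ and $2$. Every penalty vector selects $x=1$, where $V(1)\ge0.24$, although $V(0)\le10^{-4}$. The bound (7) is $0.25$.

Now add $\rho_i\varepsilon_i^p$ to the $i$th local objective, and take $\rho=(10^{-4},1/2)$. The modified objective dominates $V$ and equals $10^{-4}$ at $x=0$. Its minimizer therefore has $V\le10^{-4}$.

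This repair works in general. Strong duality [7], [8] states that $V_i(x)=\inf_{\rho_i\ge0}\{T_i[\ell(x,\cdot)]+\rho_i\varepsilon_i^p\}$ for power costs. Hence
$$
\widehat J^\star=\inf_{x\in\mathcal X,\ \rho\ge0}\ \max_i\big\{T_i[\ell(x,\cdot)]+\rho_i\varepsilon_i^p\big\}.
$$
This problem is jointly convex in $(x,\rho)$ when $\ell$ is convex in $x$.

## VI. Conclusion

With two or more clients, penalties cannot substitute for local Wasserstein radii. We determined the resulting worst-case loss exactly for Lipschitz losses, nonnegative losses, and linear regression. We also showed that it changes the out-of-sample rate: a small, easy client can limit the accuracy of every penalized solution while leaving the guarantee for MW-DRO intact. Restoring the terms $\rho_i\varepsilon_i^p$ and optimizing over $\rho$ removes the loss. The logarithm at $m=2p$ and the sharp dependence on the margin for $m<2p$ are not settled here.

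## Appendix: Proof of Theorem 7

Put
$$
q=\frac p{p-1},\qquad a_i(x)=\big(\mathbb E_{\widehat{\mathbb P}_i}|y-\theta^\top x|^p\big)^{1/p},\qquad b(x)=\sqrt{1+\|x\|^2},\qquad\sigma_i=\rho_i^{1-q}.
$$
A displacement of length $s$ changes a residual by at most $bs$, and this change is attainable. Minkowski's inequality and its equality case give $V_i=(a_i+\varepsilon_ib)^p$, a known formula (see [11] for $p=2$).

If $\sigma_ib^q<1$, Hölder's inequality and its equality case give, for any residual $z$,
$$
\sup_{s\ge0}\{(|z|+bs)^p-\rho_is^p\}=|z|^p(1-\sigma_ib^q)^{1-p}.
$$
Otherwise the supremum is infinite, except that it is zero when $\sigma_ib^q=1$ and $z=0$. Thus, for $U>0$,
$$
F_\rho(x)\le U^{p-1}\iff \frac{a_i(x)^q}U+\sigma_ib(x)^q\le1\ \text{ for all }i.\tag{8}
$$

### A. Upper bound

*Step 1: A good decision.* Dividing all $a_i$ and $\varepsilon_i$ by a common constant, assume that $\widehat J^\star=1$. Define
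$$
e_i=\varepsilon_ib(\widehat x^\star)\in(0,1],\qquad \nu(x)=\frac{b(x)}{b(\widehat x^\star)},\qquad A(x)=\max_i\Big(1-\frac{1-a_i(x)}{e_i}\Big)_+ .
$$
The function $A$ is convex, and $A(\widehat x^\star)=0$. Since $a_i+\varepsilon_ib\le1+e_i(A+\nu-1)$, we have $V^{1/p}\le\max\{1,A+\nu\}$.

Let $\tilde x$ maximize $(1-A^q)/\nu^q$ on $\mathcal X$, with maximum $\mu\ge1$. Write $u=A(\tilde x)\in[0,1)$ and $\tilde\nu=\nu(\tilde x)$. Then $\tilde x$ minimizes $A^q+\mu\nu^q$, with value $1$. Comparing directional derivatives shows that it also minimizes the convex function
$$
u^{q-1}A(x)+\mu\tilde\nu^{q-1}\nu(x),\tag{9}
$$
again with value $1$.

Evaluating (9) at $\widehat x^\star$ gives $\mu\tilde\nu^{q-1}\ge1$. Hence $\tilde\nu\le\mu\tilde\nu^q=1-u^q$, and
$$
V(\tilde x)^{1/p}\le1+u-u^q\le1+\kappa_p .
$$

*Step 2: Penalties that select it.* If $u=0$, then (9) shows that $\tilde x$ is the unique minimizer of $b$. As all $\rho_i\downarrow b(\tilde x)^p$, the set where $F_\rho$ is finite shrinks to $\{\tilde x\}$. Thus $x_\rho\to\tilde x$, which suffices.

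Suppose that $u>0$, and put $\bar a_i=1-e_i(1-u)\in[u,1)$. Then $a_i(\tilde x)\le\bar a_i$ for all $i$. Call $i$ *active* if equality holds; for such $i$, the function $a_i$ is differentiable at $\tilde x$.

The optimality condition for (9) gives weights $w_i\ge0$, summing to one and supported on active indices, such that $\tilde x$ minimizes $u^{q-1}\sum_iw_ia_i/e_i+\mu\tilde\nu^{q-1}\nu$. Comparing gradients, $\tilde x$ is also the unique minimizer of the strictly convex function
$$
G=\sum_i\lambda_ia_i^q+\mu\nu^q,\qquad\lambda_i=\frac{w_iu^{q-1}}{e_i\bar a_i^{\,q-1}}.
$$

The function
$$
\chi(a)=\frac{1-a^q}{(1-a)a^{q-1}}=\frac{a^{-q}-1}{a^{-1}-1}
$$
decreases on $(0,1)$, because $z\mapsto z^q$ is convex. Using $e_i=(1-\bar a_i)/(1-u)$, we obtain
$$
\sum_i\lambda_i(1-\bar a_i^q)=u^{q-1}(1-u)\sum_iw_i\chi(\bar a_i)\le1-u^q=\mu\tilde\nu^q .
$$
Hence some $U\ge1$ satisfies $\sum_i\lambda_i(U-\bar a_i^q)=\mu\tilde\nu^q$.

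Choose the penalties through $\sigma_i=(1-\bar a_i^q/U)/b(\tilde x)^q>0$. By (8), $F_\rho(x)\le U^{p-1}$ holds exactly when
$$
a_i(x)^q+(U-\bar a_i^q)\,\nu(x)^q/\tilde\nu^q\le U\qquad\text{for all }i.
$$
The point $\tilde x$ satisfies these inequalities. For any $x$ that satisfies them, summing with weights $\lambda_i$ gives $G(x)\le U\sum_i\lambda_i=G(\tilde x)$, so $x=\tilde x$. Therefore $x_\rho=\tilde x$.

### B. Lower bound

Fix a small $\eta>0$ and a large $K$. Let $\mathcal X=[0,K]$, and write $x=Kt$. Client 1 has the sample $(-\eta/K,1)$ and radius $K^{-2}$. Client 2 has the sample $(q/K,q)$ and radius $K^{-1}$. Then
$$
a_1=1+\eta t,\qquad a_2=q(1-t).
$$
Evaluating at $t=1$ gives $(\widehat J^\star)^{1/p}\le1+\eta+O(1/K)$.

Put $t_0=1-q^{-p}$. Suppose that $t\ge t_0+\eta$ and $F_\rho(Kt)=U^{p-1}<\infty$. By (8), we have $U\ge1+\eta t_0$ and
$$
\sigma_2K^q\le\frac{1-q^q(1-t)^q/U}{t^q}=\frac{1-1/U}{t^q}+\frac{g(t)}U,\qquad g(t)=\frac{1-q^q(1-t)^q}{t^q}.\tag{10}
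$$
The derivative of $g$ has the sign of $q^q(1-t)^{q-1}-1$, so $g$ is maximized at $t_0$. The bound in (10) is therefore below its value at $t_0$ by at least a positive constant depending only on $p$ and $\eta$.

That value at $t_0$ is at most $t_0^{-q}$, and $b(Kt_0)/(Kt_0)\to1$ as $K\to\infty$. For $K$ large, independently of $\rho$ and $t$, it follows that
$$
a_2(Kt_0)^q/U+\sigma_2b(Kt_0)^q<1.
$$
The corresponding strict inequality holds for client 1, since $a_1$ and $b$ are increasing. By (8), $F_\rho(Kt_0)<F_\rho(Kt)$.

Every minimizer thus has $t<t_0+\eta$. Since $(q-1)q^{-p}=\kappa_p$,
$$
V(x_\rho)^{1/p}\ge q(1-t)+t\ge1+\kappa_p-(q-1)\eta.
$$
Letting $K\to\infty$ and then $\eta\to0$ completes the proof. ∎
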